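# The Stationary Distribution Generically Determines the Local Dependence Graph of a Large Sparse Chain

Claude

*Autonomous unpublished manuscript*

**Abstract**

The stationary distribution of a Markov chain with a local dependence graph satisfies few conditional independences. If some node is an ancestor of all the others, $c$-separation yields none. We prove that for such graphs the stationary distribution nevertheless determines the whole causal model, provided that the graph is large and sparse. The nodes take finitely many values and are updated simultaneously, and the graph may contain cycles of any length. For almost all transition probabilities, no other ergodic chain on any graph with the same degree bounds has the same stationary distribution. The directed graph and all transition probabilities can therefore be estimated consistently from independent snapshots, without time series or interventions. The same holds for continuous time Bayesian networks, up to the unit of time.

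**Keywords:** Local dependence graphs, dynamic Bayesian networks, stationary distribution, generic identifiability

## 1. Introduction

Following Granger (1969) and Schweder (1970), causal relations between the components of a process can be described by saying whose past affects whose present. The resulting directed graphs accommodate feedback, and their Markov properties are the basis of structure learning from trajectories (Nodelman et al., 2002; Didelez, 2007; Eichler, 2007). Often, however, no trajectory is available. Sequencing a cell destroys it, so the data are independent snapshots of a system in its steady state.

Niemiro and Rajkowski (2023) studied which conditional independences hold in this regime. Their criterion, $c$-separation, allows a trail to be blocked only at a collider. Boege et al. (2024) characterised the conditional independences of stationary diffusions and found them equally scarce. These criteria cannot distinguish a directed path from a tree, a cycle or a lattice. This leaves a basic question for structure learning. Has the stationary distribution lost the information about the graph, or does it hold that information in another form?

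For finite state spaces there is numerical evidence for the second answer. Lähdesmäki and Shmulevich (2008) learned dynamic Bayesian networks from steady state data. Dettmer et al. (2016) and Dettmer and Berg (2017) fitted parametric models by solving the stationarity equations numerically.

The identifiability theorems that we know concern continuous variables. Dettling et al. (2023) and Améndola et al. (2025) treat Gaussian Ornstein–Uhlenbeck processes. Recke and Hansen (2026) generically identify a linear drift, up to scale, under non-Gaussian noise. Schwank and Drton (2026a,b) identify a nonlinear drift when the graph is known and is either acyclic or, under a concavity assumption on the density, free of 2-cycles. The closest result in discrete time is due to Recke et al. (2026). For linear non-Gaussian autoregressions on a known graph, they prove generic identifiability in the acyclic case, and identifiability up to finitely many alternatives when there are cycles.

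We prove global uniqueness for finite state chains, with an unknown graph, arbitrary cycles and unrestricted conditional probability tables (Theorem 3.2). The true parameter is generic, but the competing chain need not be. The theorem is qualitative: the number of nodes that it requires is explicit but very large.

The main difficulty is that simultaneous updating makes the stationarity equation $\pi P'=\pi$ nonlinear in the unknown mechanisms. The identity matrix always solves it. Every power of the true transition matrix solves it too, and looks like a local kernel on nodes that are far apart. A Jacobian computation cannot exclude further solutions of this kind.

Our proof uses nodes that lie upstream of a small set of test nodes. We show that their parameters make certain stationary moments of the test nodes algebraically independent (Proposition 4.2). A competitor has too few parameters at the test nodes to match these moments, unless it is locally a power of the true kernel. Conditional independence of the updates then leaves only the powers 0 and 1.

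Three classical tools are used. They are specialisation of generic parameters, common in identifiability proofs (e.g. Allman et al., 2009), duality with coalescing particles (Holley and Liggett, 1975), and transfer functions of linear systems (Kalman, 1963).

## 2. The setup

Let $\mathcal V$ be a set of $n$ nodes. Node $v$ takes values in $\mathbb S_v=\{0,\dots,q_v-1\}$, where $2\le q_v\le q$, and $\mathbb S=\prod_v\mathbb S_v$. All graphs on $\mathcal V$ are directed and have a self-loop at every node. For $2\le d\le\Delta$, let $\mathfrak G(d,\Delta)$ be the class of graphs in which every node has at most $d$ parents and at most $\Delta$ children, counting itself.

**Definition 2.1** *A **$\mathcal G$-kernel** is a matrix of the form*
$$P(x,y)=\prod_{v\in\mathcal V}p_v(y_v\mid x_{\mathrm{pa}(v)}),\qquad \sum_{\alpha\in\mathbb S_v}p_v(\alpha\mid x_{\mathrm{pa}(v)})=1. \tag{1}$$

Nonnegative $\mathcal G$-kernels are the transition matrices of homogeneous Markov chains with local dependence graph $\mathcal G$, in the sense of Niemiro and Rajkowski (2023). In the proofs we allow the $p_v$ to take values in other fields. The identity matrix $I$ is a $\mathcal G$-kernel for every $\mathcal G$.

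The free parameters $\theta$ are the numbers $p_v(\alpha\mid x_{\mathrm{pa}(v)})$ with $\alpha\ge1$. Let $\Theta_{\mathcal G}$ be the open polytope on which all $p_v$ are positive. For $\theta\in\Theta_{\mathcal G}$ the kernel $P_\theta$ has a unique stationary distribution $\pi_\theta$. A property holds for **generic** $\theta$ if it holds outside the zero set of a nonzero polynomial. It then holds almost everywhere.

Write $\mathrm{Fun}(\mathcal U)$ for the space of functions on $\mathbb S$ that depend only on $x_{\mathcal U}$. Kernels act on functions by $Pf(x)=\sum_yP(x,y)f(y)$. A $\mathcal G$-kernel fixes constants, maps $\mathrm{Fun}(\mathcal U)$ into $\mathrm{Fun}(\mathrm{pa}(\mathcal U))$, and satisfies
$$P(fg)=Pf\cdot Pg\quad\text{if $f$ and $g$ depend on disjoint sets of nodes.} \tag{2}$$
In particular, it is determined by its action on functions of single nodes.

## 3. Identifiability Properties

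**Definition 3.1** *A graph is **rooted** if some node is an ancestor of every node.*

Rooted graphs are exactly the graphs without any $c$-separation. Indeed, in a rooted graph any two nodes are joined by a trail without colliders. In any other graph some two nodes have no common ancestor, and they are $c$-separated by the empty set.

**Theorem 3.2** *Let $\mathcal G\in\mathfrak G(d,\Delta)$ be rooted and let $n\ge\Delta^{C}$, where $C=q^{52d}$. For generic $\theta\in\Theta_{\mathcal G}$ the following holds. If $\mathcal G'\in\mathfrak G(d,\Delta)$ and $P'$ is a $\mathcal G'$-kernel with $\pi_\theta P'=\pi_\theta$, then*
$$P'=P_\theta\quad\text{or}\quad P'=I.$$
*It is enough to assume that $\pi_\theta P'$ and $\pi_\theta$ have the same marginal on every set of five nodes.*

The graph $\mathcal G'$ need not be rooted, and $P'$ need not be positive. For generic $\theta$, each $p_v$ depends on all the parents of $v$, so $P_\theta$ determines $\mathcal G$. Thus the law of one snapshot determines the graph, the law of the stationary process, and the effect of every intervention that replaces some of the mechanisms $p_v$.

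**Example** *The theorem covers all sufficiently large strongly connected graphs of bounded degree, including cycles and lattices. It also covers large trees of bounded degree directed away from a root.*

*Since $\Delta$ may grow like a small power of $n$, it covers random Boolean networks as well. Let every node choose a fixed number $K\ge2$ of parents uniformly at random, in addition to itself. With probability tending to one, the graph is rooted (Grusho, 1973) and all out-degrees are $O(\log n)$.*

**Remark** *None of the following hypotheses can simply be deleted.*

- ***Sparsity of the competitor.*** *Take any positive kernel and any node $v$. Add $\delta(x)$ to $p_v(1\mid x)$ and subtract it from $p_v(0\mid x)$. Preserving the stationary distribution imposes $|\mathbb S|/q_v$ homogeneous linear equations on the $|\mathbb S|$ numbers $\delta(x)$. So there are arbitrarily small nonzero solutions.*
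- ***Genericity.*** *Let $\mathcal G$ have binary nodes and no cycles other than self-loops. Let each node compute the parity of its parents, with a fixed error probability. Every edge matters, but the stationary distribution is uniform for every such $\mathcal G$.*
- ***Size.*** *A binary directed cycle has $4n$ parameters. For $2\le n\le4$ this exceeds $2^n-1$.*
- ***Rootedness.*** *An isolated node can be slowed down without changing the stationary distribution.*

Identifiability gives consistent structure learning. We use a self-consistency criterion in the spirit of Dettmer and Berg (2017).

**Corollary 3.3** *In the setting of Theorem 3.2, let $\theta$ be generic, with all $p_v\ge\epsilon>0$. Let $\hat\pi$ be the empirical distribution of $N$ independent draws from $\pi_\theta$. Let $\hat P$ minimise $\|\hat\pi P'-\hat\pi\|_1$ over all $\mathcal G'$-kernels with $\mathcal G'\in\mathfrak G(d,\Delta)$ and all $p'_v\ge\epsilon$. For $u\neq v$, draw $u\to v$ if a change of $x_u$ can change $\hat p_v$ by more than $1/\log N$.*

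*Almost surely, $\hat P\to P_\theta$ and the graph drawn equals $\mathcal G$ for all large $N$.*

There is also a continuous time version. A **$\mathcal G$-generator** is an operator
$$Qf(x)=\sum_v\sum_{\alpha\ne x_v}\gamma_v(\alpha\mid x_{\mathrm{pa}(v)})\,\big(f(\alpha,x_{\mathcal V\setminus v})-f(x)\big).$$
With positive rates $\gamma_v$ it defines a continuous time Bayesian network.

**Theorem 3.4** *Let $\mathcal G$ and $n$ be as in Theorem 3.2. Let $Q$ be a $\mathcal G$-generator with generic positive rates and stationary distribution $\pi$. If $\mathcal G'\in\mathfrak G(d,\Delta)$, then every $\mathcal G'$-generator $Q'$ with $\pi Q'=0$ is a multiple of $Q$.*

This problem is linear in $Q'$ and is easier. The proof is in Appendix A.

## 4. Proofs

Sections 4.1–4.3 analyse one special kernel supported on a tree. Section 4.4 transfers the conclusions to generic kernels on $\mathcal G$.

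### 4.1. A test kernel

Fix a root $r$ and a spanning tree of $\mathcal G$ directed away from $r$. From now on the words *above*, *below*, *child* and *distance* refer to this tree, with $r$ at the top. The node directly above $v$ is $v^\uparrow$.

Put $\chi_{v,\alpha}(x)=\mathbb 1\{x_v\ge\alpha\}$ and $\chi_v=\chi_{v,1}$. The monomials $\chi^a=\prod_v\chi_{v,a_v}$, $a\in\mathbb S$, form a basis of $\mathrm{Fun}(\mathcal V)$.

Let $b$ and $\rho_{v,\alpha}$, $1\le\alpha<q_v$, be indeterminates. Let $\mathbb F$ be the algebraic closure of $\mathbb Q(b,\rho)$. Define a $\mathcal G$-kernel $R$ over $\mathbb F$ by
$$R\chi_{v,\alpha}=\rho_{v,\alpha}\chi_{v,\alpha}+b\,\chi_{v^\uparrow}\qquad(1\le\alpha<q_v), \tag{3}$$
with the convention $\chi_{r^\uparrow}=1$.

View $a\in\mathbb S$ as a configuration with a particle of label $a_v$ at every node where $a_v\ne0$. By (2) and (3), $R\chi^a$ is expanded as follows.

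- Each particle either stays, with factor $\rho_{v,a_v}$, or moves one node up and takes label 1, with factor $b$.
- A particle that moves from $r$ disappears.
- Particles at the same node merge and keep the largest label.

Thus
$$R\chi^a=\rho_a\chi^a+\sum_{a'\ne a}R_{aa'}\chi^{a'},\qquad \rho_a=\prod_{v:\,a_v\ne0}\rho_{v,a_v}.$$
A *chain* is a sequence of distinct configurations with $R_{aa'}\neq0$ for consecutive terms. We say that its last term is *reachable* from its first.

Give the pairs $(v,\alpha)$, $\alpha\ge1$, weights $\omega(v,\alpha)$ that are distinct powers of two and satisfy $\omega(v,\alpha)>\omega(v^\uparrow,1)$ for $v\ne r$. Let $\omega(a)$ be the total weight of the particles of $a$. Different configurations have different weights, and the weight decreases along chains. Hence $R$ is triangular, with distinct eigenvalues $\rho_a$. The *leading monomial* of a function is its heaviest one.

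We need two facts about chains.

**(P1)** If $a'$ is reachable from $a$, then distinct particles of $a'$ can be traced back to distinct particles of $a$. Each is either unchanged or comes from a heavier particle strictly below it.

**(P2)** Suppose that $a'$ is obtained from $a$ by moving one particle up through empty nodes to an empty node. Then there is just one chain from $a$ to $a'$, and no other particle moves in it.

The first fact is immediate. In the second, the number of particles is preserved, so none merges or disappears. The number of moves out of a node $v$ therefore equals the decrease in the number of particles at or below $v$. This determines the moves, and their order is forced.

Let $E$ be the unique linear functional with $E1=1$ and $ER=E$. A function $f$ is *centred* if $Ef=0$. For $a\neq0$,
$$E\chi^a=\frac{\nu_a}{1-\rho_a},\qquad \nu_a=\sum_{a'\ne a}R_{aa'}E\chi^{a'}.$$
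Iteration gives a sum over chains:
$$E\chi^a=\sum_{a=a^0,\,a^1,\dots,\,a^h=0}\ \prod_{j<h}\frac{R_{a^ja^{j+1}}}{1-\rho_{a^j}}. \tag{4}$$

The next lemma shows that the pole at $\rho_a=1$ does not cancel. Fix $a\ne0$. Let $\mathcal T$ be its set of occupied nodes, and let $\mathcal H_a$ be the set of nodes in or above $\mathcal T$. Call a node of $\mathcal H_a\setminus\mathcal T$ *plain* if it has exactly one child in $\mathcal H_a$. Write $\rho_v=\rho_{v,a_v}$ for $v\in\mathcal T$, and $\rho_v=\rho_{v,1}$ otherwise. Let $\lambda_v$ be the product of the $\rho_u$ over the nodes $u\in\mathcal T$ at or below $v$.

**Lemma 4.1** *On the hypersurface $\rho_a=1$, the coefficient of $b^{|\mathcal H_a|}$ in $\nu_a$ equals*
$$\Psi\prod_{v\ \mathrm{plain}}\frac1{\lambda_v-\rho_v},$$
*where $\Psi$ is a nonzero rational function on this hypersurface that involves only the $\rho_v$ of non-plain nodes of $\mathcal H_a$.*

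**Proof** Expand the denominators in (4) as geometric series, which amounts to allowing steps in which no particle moves. Then $\nu_a$ is the sum over all histories from $a$ to $0$ whose first step contains a move.

Every node of $\mathcal H_a$ must be left at least once. So the required coefficient counts the histories in which each $v\in\mathcal H_a$ is left exactly once, at some step $\tau_v$. The constraints are $\min\tau_v=1$ and
$$g_w:=\tau_{w^\uparrow}-\tau_w\ge1\qquad(w\in\mathcal H_a\setminus\{r\}).$$
The gaps $g_w$ are otherwise free, and they determine $\tau$.

A node $v\in\mathcal T$ contributes $\rho_v^{\tau_v-1}$. Any other node is occupied from the first arrival of a particle from one of its children. The history therefore has weight
$$\rho_a^{\tau_r-1}\prod_{w\ne r}\lambda_w^{-g_w}\prod_{v\notin\mathcal T}\rho_v^{\max\{g_w:\ w^\uparrow=v\}-1}, \tag{5}$$
where all nodes range over $\mathcal H_a$.

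When $\rho_a=1$, the sum of (5) factorises over the nodes $v$. The factor of $v$ is a sum over the gaps of its children. Splitting it according to the ordering of these gaps gives finitely many products of geometric series, so it is rational. For a plain node it equals $1/(\lambda_v-\rho_v)$. Let $\Psi$ be the product of the other factors.

It remains to justify the summation. Take all variables positive. Choose $\rho_u>1$ for each $u\in\mathcal T$ that has another node of $\mathcal T$ above it, and use the remaining nodes of $\mathcal T$ to arrange $\rho_a=1$. Then $\lambda_w>1$ for the children of nodes of $\mathcal T$, so the factors of those nodes converge. The other factors converge when the $\rho_v$, $v\notin\mathcal T$, are small.

The formula thus holds, with $\Psi>0$, on a nonempty open part of the real hypersurface. This part is Zariski dense. ■

### 4.2. Algebraic independence of stationary moments

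Set
$$M=q^{4d},\quad k=20M,\quad D=2(k+1)M,\quad L=(kM)^4,\quad \ell=8d(k+1)(L+1),$$
and write $[k]=\{1,\dots,k\}$. A *system of probes* is a family $\mathcal B_0,\dots,\mathcal B_k$ of sets of at most $4d$ nodes each, at mutual distances greater than $2\ell$, with $r\in\mathcal B_0$. Fix such a system.

Let $\mathcal H$ be the set of nodes in or above a probe. Call a node of $\mathcal H$ *special* if it lies in a probe or has at least two children in $\mathcal H$. All leaves of $\mathcal H$ lie in probes, so there are at most $8d(k+1)$ special nodes.

The other nodes of $\mathcal H$ form disjoint maximal paths. In every such path with more than $L$ nodes, call the lowest node a *gate*, and call the next $L$ nodes the *tuners* of that gate.

Climb from every node of $\mathcal B_i$ until a gate or the root is reached. This takes at most $\ell$ steps. Let $\mathcal C_i$ be the set of gates reached, and let $\mathcal A_i\supseteq\mathcal B_i$ be the set of all other nodes visited. The sets $\mathcal A_i\cup\mathcal C_i$ are disjoint and contain no tuners. For $i\ge1$, every climb ends at a gate.

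Let $W_i$ be the span of the monomials supported in $\mathcal A_i\cup\mathcal C_i$ whose particles at gates have label 1. Then
$$W_i=W_i^\circ\oplus W_i^\partial,$$
where $W_i^\circ=\mathrm{Fun}(\mathcal A_i)$ and $W_i^\partial$ is spanned by the monomials that occupy a gate. By (3), $RW_i^\circ\subseteq W_i$.

Regard $W=\bigotimes_iW_i$ and $W^\circ=\bigotimes_iW_i^\circ$ as spaces of functions. By (2), $R$ acts on $W^\circ$ factor by factor. Let $W^\partial$ be the span of the monomials of $W$ that occupy at least one gate, and put
$$\mathcal N=(R-I)W^\circ .$$
The functional $E$ vanishes on $\mathcal N$. By triangularity,
$$W=\mathcal N\oplus\mathbb F1\oplus W^\partial. \tag{6}$$

Let $\mathbb F_0$ be the field generated by all the indeterminates except the $\rho_{j,1}$ with $j$ a tuner. The decomposition (6) is defined over $\mathbb F_0$.

**Proposition 4.2** *Let $e_1,\dots,e_s\in W^\partial$ be linearly independent, with coefficients in $\mathbb F_0$ and $s\le L$. Then $Ee_1,\dots,Ee_s$ are algebraically independent over $\mathbb F_0$.*

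**Proof** After an invertible linear change over $\mathbb F_0$, we may assume that $e_t$ has leading term $\chi^{a(t)}$, where $\omega(a(1))<\dots<\omega(a(s))$.

For each $t$, choose a gate $c_t$ occupied in $a(t)$ and a tuner $j_t$ of $c_t$. Since $s\le L$, the $j_t$ can be taken distinct. Let $a^*(t)$ be $a(t)$ with the particle at $c_t$ moved to $j_t$. Write $y_t=\rho_{j_t,1}$. Then
$$\rho_{a^*(t)}=y_t/\eta_t,$$
where $1/\eta_t\in\mathbb F_0$ is the product of the indeterminates of the other particles. In the affine space of tuner variables over $\mathbb F_0$, put
$$Z_t=\{y_u=\eta_u\text{ for all }u>t\},\qquad 0\le t\le s.$$
Thus $Z_s$ is the whole space, and $Z_{t-1}$ is a hyperplane in $Z_t$.

*Claim. Let $\chi^a\in W$ with $\omega(a)\le\omega(a(t))$. Let $a'\neq0$ be reachable from $a$, with $\rho_{a'}=1$ identically on $Z_{t-1}$. Then $a=a(t)$ and $a'=a^*(t)$.*

The monomial $\rho_{a'}$ is a nonempty product of distinct indeterminates. To become 1 under the substitution, it must contain some $y_u$ with $u\ge t$, and then also every indeterminate in $1/\eta_u$. So $a'$ contains all the particles of $a^*(u)$.

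Trace the particles of $a'$ back to $a$ by (P1). The configuration $a$ occupies no tuner, and each tuner has only one child in $\mathcal H$. Hence the particle at $j_u$ comes from $c_u$ or from below it. It follows that
$$\omega(a)\ge\omega(a(u))\ge\omega(a(t)),$$
and the first inequality is strict if $a'$ has any further particle. Equality must hold throughout. This gives $u=t$, $a=a(t)$ and $a'=a^*(t)$, and proves the claim.

Call a rational function *regular* if it has a denominator that does not vanish identically on $Z_{t-1}$. By (4) and the claim, $Ee_1,\dots,Ee_{t-1}$ are regular, and
$$Ee_t=\frac{\kappa\,\nu_{a^*(t)}}{1-y_t/\eta_t}+(\text{a regular function}). \tag{7}$$
Here $\kappa$ is the contribution of the chains from $a(t)$ to $a^*(t)$. Both $\kappa$ and $\nu_{a^*(t)}$ are regular, again by the claim.

Neither of them vanishes identically on $Z_{t-1}$. By (P2), $\kappa$ is a single product whose numerators all equal $b/\eta_t$. For $\nu_{a^*(t)}$, apply Lemma 4.1 on the hypersurface $y_t=\eta_t$. Each $j_u$ with $u>t$ is either plain or outside $\mathcal H_{a^*(t)}$, so the further substitutions $y_u=\eta_u$ do not affect $\Psi$. Multiplying the formula of the lemma by $\prod(\lambda_v-\rho_v)$ and then substituting shows that $\nu_{a^*(t)}$ stays nonzero.

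Hence the restriction of $Ee_t$ to $Z_t$ has a pole along $Z_{t-1}$.

We now show by induction on $t$ that $Ee_1,\dots,Ee_t$ are algebraically independent on $Z_t$. Suppose that they satisfy a nonzero polynomial relation, and write it as a polynomial in $Ee_t$. Its coefficients are regular. By the induction hypothesis, its leading coefficient does not vanish identically on $Z_{t-1}$. The relation therefore has positive degree, and its leading term has a pole of higher order than all the other terms. This is impossible. The case $t=s$ is the proposition. ■

Call $S\subseteq\{0,\dots,k\}$ *small* if it has three or four elements. The next corollary says that a family of identities $E\Phi=0$ with few free coefficients consists mostly of stationarity equations for $R$.

**Corollary 4.3** *For each small $S$, let $\Phi_S$ be a sum of products $\prod_{i\in S}f_i$ of centred functions $f_i\in\mathrm{Fun}(\mathcal B_i)$. Suppose that $E\Phi_S=0$ for all $S$, and that all values of all the $\Phi_S$ lie in a field generated by at most $D$ elements. Then $\Phi_S\in\mathcal N$ for all but at most $D$ sets $S$.*

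**Proof** Split each $W_i$ into constants and centred functions. This gives $W=\bigoplus_SW_S$, where $S$ runs over all subsets of $\{0,\dots,k\}$ and indicates the centred factors. Likewise $W^\circ=\bigoplus_SW^\circ_S$. Since $R$ preserves constants and centred functions,
$$\mathcal N=\bigoplus_S(R-I)W_S^\circ,\qquad (R-I)W_S^\circ\subseteq W_S. \tag{8}$$
Suppose that $h$ of the $\Phi_S$ lie outside $\mathcal N$. Since $\Phi_S\in W_S$, they are linearly independent modulo $\mathcal N\oplus\mathbb F1$.

The functions that involve at most four probes span a space of dimension at most $L$. Its projection to $W^\partial$ along (6) has a basis $e_1,\dots,e_s$ defined over $\mathbb F_0$, with $s\le L$.

The equations $E\Phi_S=0$ give $h$ affine equations in $Ee_1,\dots,Ee_s$ with independent linear parts. Their coefficients lie in an extension $\mathbb F_1$ of $\mathbb F_0$ of transcendence degree at most $D$. So $\mathbb F_1(Ee_1,\dots,Ee_s)$ has transcendence degree at most $D+s-h$ over $\mathbb F_0$. By Proposition 4.2 this degree is at least $s$. Hence $h\le D$. ■

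When applying the corollary, we call $S$ *good* if $\Phi_S\in\mathcal N$. Our constants satisfy $\binom{k/2-1}{2}>D$. Counting therefore gives the following.

**(G1)** If $0\le i\le k$ and $J\subseteq[k]$ has at most $k/2$ elements, then some good triple consists of $i$ and two other elements of $[k]\setminus J$.

**(G2)** Any two elements of $[k]$ lie in a good quadruple contained in $[k]$.

**(G3)** For each $i\in[k]$ there is a triple $S\subseteq[k]\setminus\{i\}$ such that $S$ and $S\cup\{i\}$ are both good.

### 4.3. Transfer functions

Fix $i\in[k]$. Write the restriction of $R$ to $W_i^\circ$ as $A+\Gamma$, where $A$ maps into $W_i^\circ$ and $\Gamma$ maps into $W_i^\partial$. For $f=f^\circ+f^\partial\in W_i$, define
$$\hat f(z)=f^\partial+\Gamma(z-A)^{-1}f^\circ.$$
This is a rational function of $z$ with values in $W_i^\partial$. It is finite at $\infty$. It is also finite at $0$, because $A$ is triangular with nonzero diagonal.

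**Lemma 4.4**

*(a) If $f\in W_i^\circ$, then $\widehat{Rf}=z\hat f$.*

*(b) We have $\hat f=0$ if and only if $f$ is constant.*

**Proof** Part (a) is the identity $\Gamma+\Gamma(z-A)^{-1}A=z\Gamma(z-A)^{-1}$.

For (b), expansion at infinity shows that $\hat f=0$ if and only if $f\in W_i^\circ$ and $\Gamma A^jf=0$ for all $j\ge0$. These functions form an $R$-invariant subspace of $W_i^\circ$ that contains the constants. As $R$ has distinct eigenvalues, the subspace is spanned by eigenfunctions.

Consider the eigenfunction with leading term $\chi^a$, where $a\ne0$ is supported in $\mathcal A_i$. Its coefficient at $\chi^{a'}$ is
$$\sum_{a=a^0,\dots,\,a^h=a'}\ \prod_{j<h}\frac{R_{a^ja^{j+1}}}{\rho_a-\rho_{a^{j+1}}}.$$
Let $a'$ be obtained by moving a topmost particle of $a$ up to its gate. By (P2) the sum has exactly one term, and this term is nonzero. So the eigenfunction does not belong to $W_i^\circ$. ■

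For a small $S\subseteq[k]$ and $\Phi\in W_S$, define $\hat\Phi$ by transforming each factor $i\in S$ with its own variable $z_i$. All poles of $\hat\Phi$ lie on hyperplanes $z_i=\text{const}$, so $\hat\Phi$ can be restricted to the torus
$$\mathbb T_S=\Big\{\prod_{i\in S}z_i=1\Big\}.$$
On $W_S^\circ$, the operator $R-I$ becomes multiplication by $\prod z_i-1$. By (8),
$$\Phi\in\mathcal N\cap W_S\quad\Longrightarrow\quad\hat\Phi=0\text{ on }\mathbb T_S. \tag{9}$$

**Lemma 4.5** *Let $|S|\ge3$ and $f_i\in\mathbb F(z)$ for $i\in S$.*

*(a) If $\prod_if_i(z_i)=1$ on $\mathbb T_S$, then $f_i=c_iz^m$ for one integer $m$ and constants with $\prod_ic_i=1$.*

*(b) If $\sum_if_i(z_i)=0$ on $\mathbb T_S$, then the $f_i$ are constants with sum zero.*

**Proof** Let $\zeta\ne0$. Since $|S|\ge3$, the other coordinates are nonconstant on $\mathbb T_S\cap\{z_i=\zeta\}$. So a zero or pole of $f_i$ at $\zeta$ cannot cancel in (a), and a pole cannot cancel in (b).

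In (a), the $f_i$ are therefore monomials. Their product is constant on $\mathbb T_S$ only if their exponents agree. In (b), the $f_i$ are Laurent polynomials. The functions $1$ and $z_i^j$, with $i\in S$ and $j\ne0$, are distinct characters of $\mathbb T_S$, so they are linearly independent. ■

### 4.4. Proof of Theorem 3.2

There are finitely many graphs $\mathcal G'$, so we may fix one. Denote its parent sets by $\mathrm{pa}'$.

Let $\sigma$ be a point mass on $\mathbb S$, written as a row vector. The formula
$$\pi_\theta=\sigma(I-P_\theta+\mathbf 1\sigma)^{-1} \tag{10}$$
defines $\pi_\theta$ for all complex $\theta$ for which 1 is an algebraically simple eigenvalue of $P_\theta$.

Consider the set of such $\theta$ for which some complex $\mathcal G'$-kernel violates the theorem. This set is constructible, by Chevalley's theorem on projections. If it lies in no hypersurface, then it contains a nonempty Zariski open set, and hence a point whose coordinates are algebraically independent over $\mathbb Q$.

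So let $\theta$ be such a point, and put $P=P_\theta$ and $\pi=\pi_\theta$. Suppose that $P'\notin\{I,P\}$ is a complex $\mathcal G'$-kernel with
$$\pi(P'f)=\pi(f)\quad\text{whenever $f$ depends on at most five nodes.} \tag{11}$$
We derive a contradiction.

**Step 1: choice of probes.** Choose nodes $v_0,v_1$ such that $P'$ differs from $P^0=I$ on $\mathrm{Fun}(v_0)$, and from $P^1=P$ on $\mathrm{Fun}(v_1)$. Put
$$\mathcal B_0=\{r\}\cup\mathrm{pa}(\{v_0,v_1\})\cup\mathrm{pa}'(\{v_0,v_1\}).$$
The other probes will have the form
$$\mathcal B_i=\mathrm{pa}(\{u_i,u_i^\uparrow\})\cup\mathrm{pa}'(\{u_i,u_i^\uparrow\}),\qquad u_i\neq r.$$
All these sets have at most $4d$ elements.

Choose the $u_i$ one at a time. A ball of radius $2\ell$ contains at most $\Delta^{2\ell+1}$ nodes. A given node belongs to $\mathcal B_i$ for at most $2\Delta^2$ choices of $u_i$. So at most
$$1+8dk\Delta^{2\ell+3}<\Delta^{3\ell+4}$$
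choices are excluded at each stage. Since $M\ge256$ and $8d\le M/16$, we have $3\ell+4\le M^{13}=C$. Thus the probes can be chosen.

**Step 2: specialisation.** There is a ring homomorphism $\mathbb Q[\theta]\to\mathbb F$ that sends $P$ to $R$. We use the following extension theorem (Atiyah and Macdonald, 1969, Lemma 5.19 and Theorem 5.21). A homomorphism from a subring of a field into an algebraically closed field extends to a valuation ring of the first field, with the maximal ideal as its kernel.

We obtain a valuation ring $\mathcal O\subseteq\mathbb C$ and a *reduction* map $\mathcal O\to\mathbb F$, written with a bar. Among finitely many complex numbers, not all zero, there is one that divides all the others in $\mathcal O$. We call it a *dominant* one.

The determinant of the matrix inverted in (10) reduces to $\prod_{a\ne0}(1-\rho_a)\neq0$. Hence $\pi$ has entries in $\mathcal O$ and reduces to $E$. We do not know that $P'$ has entries in $\mathcal O$.

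**Step 3: the competitor acts as a time shift on the probes.** For $i\ge2$, put $\varphi_i=\chi_{u_i}-\pi(\chi_{u_i})$. Put $\varphi_1=\chi^a-\pi(\chi^a)$, where $a\ne0$ is any configuration supported in $\{u_1,u_1^\uparrow\}$.

If $P'\varphi_i$ is $\mathcal O$-valued, let $t_i=1$. Otherwise let $t_i$ be the inverse of a dominant value of $P'\varphi_i$, so that $\bar t_i=0$. Let $g_i$ and $h_i$ be the reductions of $t_iP'\varphi_i$ and $t_i\varphi_i$. They lie in $\mathrm{Fun}(\mathcal B_i)$, they are centred by (11), and they are not both zero.

By (2) and (11), for small $S\subseteq[k]$ the function
$$\Phi_S=\prod_{i\in S}g_i-\prod_{i\in S}h_i$$
satisfies $E\Phi_S=0$. Put $\Phi_S=0$ if $0\in S$. The $g_i$ and $h_i$ have at most $2kM$ values in total, so Corollary 4.3 applies. By (9), for good $S\subseteq[k]$,
$$\bigotimes_{i\in S}\hat g_i(z_i)=\bigotimes_{i\in S}\hat h_i(z_i)\quad\text{on }\mathbb T_S. \tag{12}$$

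The sets $\{i:g_i=0\}$ and $\{i:h_i=0\}$ are disjoint. By (12) and Lemma 4.4(b), a good subset of $[k]$ meets one of them if and only if it meets the other. If the larger were nonempty, (G1) would give a good triple that meets it and avoids the smaller. So both are empty. In particular, all $t_i$ equal 1.

Now (12) is an equality of nonzero product tensors. Hence $\hat g_i=f_i\hat h_i$ for scalar rational functions $f_i$, and $\prod_{i\in S}f_i(z_i)=1$ on $\mathbb T_S$ for good $S$. By Lemma 4.5(a) and (G2), $f_i=c_iz^m$ with the same $m$ for all $i\in[k]$. By (G3), every $c_i$ equals 1. Thus
$$\hat g_i=z^m\hat h_i\qquad(i\in[k]). \tag{13}$$
The integer $m$ can be read from $i=2$, so it does not depend on the choice of $a$.

**Step 4: the shift is 0 or 1.** Write $u=u_1$ and $w=u^\uparrow$. Let $c$ be the first gate above $w$, at distance $s$. By (3) and Lemma 4.4(a),
$$\hat\chi_w=\chi_c\prod_v\frac b{z-\rho_{v,1}},$$
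where $v$ runs over the $s$ nodes from $w$ up to, but excluding, $c$. Take $\chi^a=\chi_w$ in (13). Since $\hat g_1$ is finite at $0$ and at $\infty$, we get $0\le m\le s$.

For every allowed $a$, we have $R^jh_1\in W_1^\circ$ when $j<s$. So $R^mh_1$ has transform $z^m\hat h_1$. By Lemma 4.4(b), the centred functions $g_1$ and $R^mh_1$ are equal. Therefore $P'\chi^a$ reduces to $R^m\chi^a$. Since $P'$ satisfies (2),
$$R^m(\chi_u\chi_w)=R^m\chi_u\cdot R^m\chi_w .$$

Evaluate this at the state with $x_w=1$ and all other coordinates zero. No particle can leave the root within $m\le s$ steps. So we count the histories that end with a single particle at $w$. With $\rho=\rho_{u,1}$ and $\rho'=\rho_{w,1}$, this gives
$$\rho'^{\,m}\,b\sum_{j=0}^{m-1}\rho^{j}=\Big(b\sum_{j=0}^{m-1}\rho^{j}\rho'^{\,m-1-j}\Big)\rho'^{\,m}.$$
As $\rho$ and $\rho'$ are indeterminates, $m\in\{0,1\}$.

By (13) and Lemma 4.4, it now follows that $P'\varphi_i$ and $P^m\varphi_i$ have the same reduction for every $i\in[k]$.

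**Step 5: the contradiction.** Take $\varphi_1=\chi_{u_1}-\pi(\chi_{u_1})$. By the choice of $v_m$, there is a function $\varphi_0=\chi_{v_m,\alpha}-\pi(\chi_{v_m,\alpha})$ with $P'\varphi_0\ne P^m\varphi_0$.

Let $\varepsilon$ be dominant among all values of the functions $(P'-P^m)\varphi_i$, $0\le i\le k$. Define
$$\psi_i=\overline{P^m\varphi_i},\qquad \delta_i=\overline{\varepsilon^{-1}(P'-P^m)\varphi_i}.$$
These are centred functions in $\mathrm{Fun}(\mathcal B_i)$, and not all the $\delta_i$ vanish. For $i\ge1$ we have $\hat\psi_i=z^m\hat h_i\ne0$.

Since $m\le1$, the kernel $P^m$ satisfies (2). Together with (11), this gives
$$\pi\Big(\prod_{i\in S}P'\varphi_i-\prod_{i\in S}P^m\varphi_i\Big)=0$$
for every small $S$. Expand in the differences $(P'-P^m)\varphi_i$ and divide by $\varepsilon$. In each term, attach $\varepsilon^{-1}$ to the difference of least index. Any other difference in that term has index at least 1, so it reduces to zero by Step 4. We obtain
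$$E\Phi_S=0,\qquad \Phi_S=\sum_{i\in S}\delta_i\prod_{j\in S\setminus i}\psi_j .$$
The $\delta_i$ and $\psi_i$ have at most $D$ values in total, so Corollary 4.3 applies to this new family.

Let $S\subseteq[k]$ be good. Then $\hat\Phi_S=0$ on $\mathbb T_S$. Passing to the quotient of the $i$-th tensor factor by $\hat\psi_i$ shows that $\hat\delta_i=f_i\hat\psi_i$ for some $f_i\in\mathbb F(z)$. It follows that $\sum_{i\in S}f_i(z_i)=0$ on $\mathbb T_S$. By Lemma 4.5(b) and (G3), all the $f_i$ vanish. Thus $\delta_i=0$ for $i\ge1$, and so $\delta_0\ne0$.

By (G1) there is a good triple $S=\{0,i,j\}$. By (8),
$$\delta_0\psi_i\psi_j=(R-I)F\quad\text{for some }F\in W_S^\circ.$$
Since $R$ is diagonalisable, there is a linear functional $\Lambda$ with $\Lambda\delta_0\ne0$ and $\Lambda R=\rho_a\Lambda$ for some $a$. Apply $\Lambda$ to factor 0 and the transforms to factors $i$ and $j$.

The right side acquires the factor $\rho_az_iz_j-1$, so it vanishes on the curve $\rho_az_iz_j=1$. The left side becomes $(\Lambda\delta_0)\,\hat\psi_i(z_i)\otimes\hat\psi_j(z_j)$, which does not vanish identically on this curve. This contradiction proves the theorem. ■

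### 4.5. Proof of Corollary 3.3

Write $\pi=\pi_\theta$. The admissible kernels form a compact semialgebraic set that does not contain $I$. By Theorem 3.2, the function $\|\pi P'-\pi\|_1$ vanishes on this set only at $P_\theta$.

The Łojasiewicz inequality (Bochnak et al., 1998, Corollary 2.6.7) concerns continuous semialgebraic functions $f,g$ on a compact semialgebraic set. It states that if $g$ vanishes wherever $f$ does, then $|g|\le c|f|^\beta$ for some $c,\beta>0$. Hence
$$\|\hat P-P_\theta\|\le c\,\|\pi\hat P-\pi\|_1^\beta .$$
By the minimality of $\hat P$,
$$\|\pi\hat P-\pi\|_1\le\|\hat\pi P_\theta-\hat\pi\|_1+2\|\hat\pi-\pi\|_1\le4\|\hat\pi-\pi\|_1.$$
The right side is almost surely $O(N^{-1/3})$. So every $\hat p_v$ is estimated with error $o(1/\log N)$. For generic $\theta$, every edge has a fixed positive effect, while a missing edge has none. The threshold eventually separates the two cases. ■

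## 5. Summary

The table shows what the stationary distribution reveals about a generic model on a large rooted graph in $\mathfrak G(d,\Delta)$.

| | Information used | Competing models | What is determined |
|---|---|---|---|
| (1) | $c$-separation statements | Rooted graphs | Nothing |
| (2) | Stationary distribution | Ergodic chains on $\mathfrak G(d,\Delta)$ | Graph and transition probabilities |
| (3) | Stationary distribution | Ergodic continuous time networks on $\mathfrak G(d,\Delta)$ | Graph, and rates up to one factor |
| (4) | Stationary distribution | Chains with unrestricted parent sets | Neither graph nor transition probabilities |

Two questions remain open. The first is the true size threshold, which we expect to be far below $\Delta^C$. The second is whether connectedness can replace rootedness. Our proof uses the root in Lemma 4.1, where all the particles must meet.

## Appendix A. Proof of Theorem 3.4

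Fix $\mathcal G'$ and consider the linear map $Q'\mapsto\pi Q'$ on the space of $(\mathcal G\cup\mathcal G')$-generators. Bairey et al. (2019) use the kernel of such a map to reconstruct open quantum systems. Here the kernel contains $Q$, and the entries of the map are rational in the rates of $Q$. It is therefore enough to find one $\mathcal G$-generator over $\mathbb F$, with a simple eigenvalue 0, for which the kernel has dimension one.

**The test generator.** Generators annihilate constants. In place of (2), they satisfy $Q(fg)=Qf\cdot g+f\cdot Qg$ for functions of disjoint sets of nodes. Let $R$ be the generator defined by (3). Now one particle moves at a time, with factor $b$. The operator $R$ is again triangular, with distinct eigenvalues $\rho_a=\sum_{v:\,a_v\ne0}\rho_{v,a_v}$, and (P1) and (P2) hold.

Define $E$ by $ER=0$ and $E1=1$. Formula (4) holds with $-\rho_a$ in place of $1-\rho_a$. Put $\mathcal N=RW^\circ$, and define $\lambda_v$ as a sum instead of a product.

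Lemma 4.1 holds on the hyperplane $\rho_a=0$. To see this, first take all $\rho_v$ negative and use $-1/\rho=\int_0^\infty e^{\rho t}\,dt$. The departure times become real, with minimum 0, and the gaps range over $(0,\infty)$. The weight (5) becomes
$$\exp\Big(\rho_a\tau_r-\sum_{w\ne r}\lambda_wg_w+\sum_{v\notin\mathcal T}\rho_v\max_{w^\uparrow=v}g_w\Big).$$
By analytic continuation, its integral equals the required coefficient in the interior of its convex domain of convergence.

Choose $\rho_u>0$ for each $u\in\mathcal T$ with another node of $\mathcal T$ above it. Arrange $\rho_a=0$, and take the $\rho_v$ with $v\notin\mathcal T$ very negative. Such points are interior, because $\tau_r\le\sum_wg_w$. There the integral factorises over the nodes into positive rational factors, and a plain node again contributes $1/(\lambda_v-\rho_v)$.

In Proposition 4.2, let $-\eta_t$ be the sum of the indeterminates of the other particles, so that $\rho_{a^*(t)}=y_t-\eta_t$. If $a'\ne0$ and $\rho_{a'}=0$ on $Z_{t-1}$, then $a'$ again contains all the particles of some $a^*(u)$ with $u\ge t$. The rest of that proof applies, with denominator $\eta_t-y_t$ in (7) and numerators $b$ in $\kappa$.

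The proofs of Corollary 4.3 and Lemma 4.4 apply with the new $\mathcal N$. In (9), the torus is replaced by the hyperplane $\sum_{i\in S}z_i=0$.

**The kernel.** Suppose that $Q'$ is a $(\mathcal G\cup\mathcal G')$-generator over $\mathbb F$ with $EQ'=0$, and that it is not a multiple of $R$. The operator $R$ is nonzero on every $\mathrm{Fun}(v)$. So there are nodes $v_0,v_1$ such that $Q'$ is not a multiple of $R$ on $\mathrm{Fun}(v_0)+\mathrm{Fun}(v_1)$. Choose probes as in Step 1, and put $\varphi_i=\chi_{u_i}-E\chi_{u_i}$ for $i\in[k]$.

Apply Corollary 4.3 to $\Phi_S=Q'\prod_{i\in S}\varphi_i$ for small $S\subseteq[k]$, with $\Phi_S=0$ otherwise. As in Step 5, we get $\widehat{Q'\varphi_i}=f_i\hat\varphi_i$, where
$$\sum_{i\in S}f_i(z_i)=0\quad\text{on}\quad\sum_{i\in S}z_i=0$$
for every good $S\subseteq[k]$.

Differentiation along this hyperplane gives $f_i'(z_i)=f_j'(z_j)$. Since $|S|\ge3$, these derivatives are constant. By (G2), $f_i=\gamma z+c_i$ with one $\gamma$ for all $i$. By (G3), all the $c_i$ vanish. Lemma 4.4 now shows that $Q''=Q'-\gamma R$ annihilates $\varphi_1,\dots,\varphi_k$.

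Choose a centred $\varphi_0$ in $\mathrm{Fun}(v_0)$ or $\mathrm{Fun}(v_1)$ with $\delta_0=Q''\varphi_0\neq0$. For distinct $i,j\in[k]$,
$$E(\delta_0\varphi_i\varphi_j)=EQ''(\varphi_0\varphi_i\varphi_j)=0.$$
By Corollary 4.3 and (G1), some $\delta_0\varphi_i\varphi_j$ lies in $\mathcal N$.

Choose $\Lambda$ with $\Lambda R=\rho_a\Lambda$ and $\Lambda\delta_0\ne0$. As at the end of Step 5, the function $(\Lambda\delta_0)\,\hat\varphi_i(z_i)\otimes\hat\varphi_j(z_j)$ must vanish on the line $\rho_a+z_i+z_j=0$. This contradicts Lemma 4.4(b). ■
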